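# A Sharp Threshold on the Sim-to-Real Gap for Exploration Policy Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator too inaccurate to supply a good policy may still supply good exploration. Wagenmaker et al. (2024) proved this for rank-$d$ MDPs with $A$ actions, horizon $H$ and simulator reachability $\lambda$. They require the per-step sim-to-real gap $\eta$ to be at most $\lambda/(64dHA^3)$, and ask whether this condition is necessary. We locate the largest gap at which transferred exploration policies can learn at the rate $\epsilon^{-2}$. Up to logarithmic factors it is
$$\eta^\star=\frac1H\Big(\lambda+\frac1{dA}\Big).$$
Above $\eta^\star$, we construct instances satisfying all their structural assumptions on which no choice of exploration policies attains this rate with a polynomial prefactor. Below $\eta^\star$, one exploration policy and least-squares regression attain it, provided the gap is also controlled state by state. This proviso is automatic for tabular MDPs and for block MDPs with shared emissions. Without reachability, the cost beyond the threshold is exponential in $dAH\eta$, and this exponent is tight up to logarithms. As a by-product, we show that simulator resets can exponentially reduce the number of real episodes.

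## 1 Introduction

Reinforcement learning (RL) on a physical system usually begins in a simulator. A policy trained there inherits the simulator's errors, so real data is needed to reach any accuracy finer than the sim-to-real gap. Wagenmaker et al. (2024) proposed using the simulator to decide how that data is collected: learn *exploration* policies in sim, run them in real, and fit a policy to the result. In low-rank MDPs they obtain an $\epsilon$-optimal policy from $O(d^2H^{16}\epsilon^{-8}\log(H|\mathcal F|/\delta))$ real episodes, as long as
$$\eta\le\frac{\lambda}{64\,dHA^3}.\tag{1.1}$$
Their lower bounds concern particular ways of exploring, and they leave the necessity of (1.1) open. How inaccurate can a simulator be before *every* exploration policy derived from it becomes inefficient?

The answer comes from comparing two quantities. Over an episode, the real system departs from the simulator with probability at most $H\eta$. A departure may be available at only one of about $dA$ state-action pairs, and an explorer that knows only the simulator must guess which. When $dA\cdot H\eta\gg1$, the cost of guessing outweighs the rarity of the event, and chaining departures compounds the loss. Reachability protects against this until $H\eta$ exceeds $\lambda$. Beyond that point, the real system can cut off the routes that made the simulator reachable.

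We show that this comparison gives the correct threshold.

- **Lower bound.** Once $\eta$ exceeds $\eta^\star$ by a polylogarithmic factor, no guarantee of the form $\mathrm{poly}/\epsilon^2$ is possible, even if the simulator is known exactly. For a slower rate $\epsilon^{-p}$, the same holds with $1/(dA)$ replaced by $(dA)^{-1/(p-1)}$.
- **Matching upper bound.** If $\eta\le\eta^\star/64$, then $\mathrm{poly}/\epsilon^2$ episodes suffice. This tolerates a gap at least $dA^3$ times larger than (1.1), and for $\eta\le1/(32dAH)$ it needs no reachability.

The upper bound uses one assumption beyond those of Wagenmaker et al., a pointwise form of the gap. The hard instances satisfy it too, so the threshold is sharp on that class, and the lower bound applies to the original class as it stands.

## 2 Related Work

**Transfer under Dynamics Shift.** Our setting and question come from Wagenmaker et al. (2024). Qu et al. (2024) and Wu et al. (2026) combine data from shifted dynamics with adaptive interaction in the target MDP, and Parikh et al. (2026) compare ways of experimenting with a misspecified simulator. Du et al. (2020) prove exponential lower bounds when the environment is only approximately linear. Our real MDPs are exactly low-rank and easy to learn adaptively, so their hardness is specific to transfer. Mhammedi et al. (2024) study the power of resets without dynamics shift.

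**Non-Adaptive Data Collection.** The closest lower bound is due to Xiao et al. (2022). With no knowledge of the dynamics, a fixed logging policy needs $\Omega(A^{\min(S-1,H)}/\epsilon^2)$ episodes in an $S$-state MDP. We borrow their pattern of a combination lock (Whitehead, 1991) followed by a two-point test, but our lock must hide within distance $\eta$ of a known and reachable simulator. Huang et al. (2022) bound the number of deployments needed without a simulator.

The closest reachability-free upper bound is due to Zhang and Zanette (2023), who design one exploration policy from offline data. They compete with the best policy that uses only well-estimated transitions. We compete with the true optimum, which may rely on transitions the simulator omits.

**Coverage and Policy Covers.** We measure coverage by the $\chi^2$-type coefficient used by Xie and Jiang (2020) and optimized by Amortila et al. (2024). In a single known MDP, its optimal value is bounded by coverability (Xie et al., 2023; Amortila et al., 2024). The underlying device, playing the policy of an independently drawn instance, is familiar from Thompson sampling (Russo and Van Roy, 2016). Our Lemma B.1 extends it to instances that each have their own dynamics.

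## 3 Preliminaries

We write $\|P-Q\|_{\mathrm{TV}}=\frac12\|P-Q\|_1$ and $z=(s,a)$.

**Markov Decision Processes.** We consider episodic MDPs with horizon $H$, $A$ actions and known rewards $r(z)\in[0,1]$. The state space is finite but arbitrarily large. It is split into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, so transitions need no step index. Policies may be randomized and may depend on the history of the current episode. A policy is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the maximum.

The simulator and the real MDP differ only in their kernels $P^{\mathsf{sim}}$ and $P^{\mathsf{real}}$. Assumptions 1–4 are those of Wagenmaker et al., whose $\epsilon_{\rm sim}$ and $\lambda^\star_{\min}$ we write as $\eta$ and $\lambda$.

**Assumption 1 (Gap).** $\|P^{\mathsf{real}}(\cdot\mid z)-P^{\mathsf{sim}}(\cdot\mid z)\|_{\mathrm{TV}}\le\eta$ for every $z$, where $\eta>0$.

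**Function Approximation.** The next three assumptions supply structure.

**Assumption 2 (Low rank).** Each of the two kernels factors as $\langle\phi(z),\mu(s')\rangle$ in $\mathbb R^d$, with $\|\phi(z)\|_2\le1$ and $\|\sum_{s'\in\mathcal S_h}|\mu(s')|\|_2\le\sqrt d$. We denote the factors by $(\phi^{\mathsf s},\mu^{\mathsf s})$ and $(\phi^{\mathsf r},\mu^{\mathsf r})$. The real factors are unknown.

**Assumption 3 (Reachability).** For every $h\in[H]$, some policy $\pi$ satisfies $\mathbb E^{\mathsf{sim},\pi}[\phi^{\mathsf s}(z_h)\phi^{\mathsf s}(z_h)^\top]\succeq\lambda I$.

We allow $\lambda=0$, which makes this assumption vacuous. Taking traces gives $\lambda\le1/d$. If $\lambda>0$, the case $h=1$ forces $A\ge d$.

**Assumption 4 (Completeness).** The learner has a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,H]$-valued functions, with $\mathcal F_{H+1}=\{0\}$. In both MDPs, the Bellman operator $\mathcal Tf(z)=r(z)+\mathbb E[\max_{a'}f(s',a')\mid z]$ maps $\mathcal F_{h+1}$ into $\mathcal F_h$.

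Let $b(s'):=\|\mu^{\mathsf s}(s')\|_2$. Assumption 2 and $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt d\|\cdot\|_2$ give
$$P^{\mathsf{sim}}(s'\mid z)\le b(s'),\qquad\sum_{s'\in\mathcal S_h}b(s')\le d.\tag{3.1}$$
Our upper bound also uses the following.

**Assumption 5 (Pointwise gap).** $|P^{\mathsf{real}}(s'\mid z)-P^{\mathsf{sim}}(s'\mid z)|\le2\eta\,b(s')$ for all $z,s'$.

This follows from Assumption 1 for MDPs with at most $d$ states per layer, under the *canonical factorization* $\phi(z)=P(\cdot\mid z)$, $\mu(s')=e_{s'}$. It follows likewise for block MDPs with $d$ latent states and shared emissions. It also holds for any low-rank pair with $\mu^{\mathsf r}=\mu^{\mathsf s}$ and $\|\phi^{\mathsf r}(z)-\phi^{\mathsf s}(z)\|_2\le2\eta$ for all $z$.

**PAC Learning by Exploration Transfer.** We study the following class of learners.

**Protocol 3.1 (Exploration Policy Transfer).** Knowing the simulator, $\eta$ and $\mathcal F$, the learner:

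1. Chooses $T$ policies, possibly at random, before seeing any real data.
2. Plays each for one real episode.
3. Outputs a policy $\widehat\pi$ computed arbitrarily from the data.

Algorithm 1 of Wagenmaker et al. follows this protocol and then chooses between $\widehat\pi$ and one fixed fallback, the optimal policy in sim. Our lower bound allows this extra step.

## 4 Theoretical Results

Section 4.1 gives the lower bound and Section 4.2 shows that it is attained. Proofs are in the appendices.

### 4.1 Exploration Transfer Fails Above the Threshold

Let $\ell:=\lceil\log_2(dA)\rceil$.

**Theorem 1.** *Let $d\ge4$, $A\ge3$, $\eta\le1/8$ and $0\le\lambda\le1/(16d)$, with $A\ge d$ if $\lambda>0$. Let $k,L\ge1$ be integers such that*
$$v:=L\eta\in\Big[\frac{48}{dA},1\Big]\qquad\text{and}\qquad H\ge k\Big(L+18\ell+\frac{64k\ell^2\lambda}{\eta}\Big).\tag{4.1}$$
*There is a simulator with $d$ states per layer for which the following holds. For every $0<\epsilon\le\frac\eta2(v/2)^k$, there are a family of real MDPs and a class $\mathcal F$ with $\log|\mathcal F|=O(H^3)$ satisfying Assumptions 1–5. Any learner that follows Protocol 3.1, and is $\epsilon$-optimal with probability at least $3/4$ on every member of the family, needs*
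$$T\ge\frac1{256\,\epsilon^2}\Big(\frac{dAv}{24}\Big)^k.$$
*This remains true if the learner is credited with the better of $\widehat\pi$ and a fixed fallback policy.*

The instance is a lock with $k$ stages, all played on one binary tree. In each stage the agent descends to a leaf and waits. In real, one secret leaf and action return it to the root at rate $\eta$. An informed agent therefore passes a stage with probability about $v$, and an uninformed one with probability about $v/(dA)$.

Reachability would seem to rule out such a lock, since it requires every node to be easy to reach at every step. We meet this requirement with a slow inflow from an outside state, balanced by an equally slow leak. The real MDP shuts off the inflow along the secret paths and keeps the leak.

Choosing $k$ and $L$ gives a limit for every polynomial rate.

**Corollary 1.** *Let $d,A,\eta,\lambda$ be as in Theorem 1. Fix $p\ge2$ and suppose that $v_p:=2(24/(dA))^{1/(p-1)}\le1/2$ and*
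$$k:=\Big\lfloor\min\Big\{\frac{H\eta}{3v_p},\ \frac1{14\ell}\sqrt{\frac{H\eta}{\lambda}},\ \frac H{57\ell}\Big\}\Big\rfloor\ge1,$$
*where the middle term is omitted if $\lambda=0$. Then for some $\epsilon>0$, Protocol 3.1 needs*
$$T\ge\frac{(\eta/2)^{p-2}}{256}\cdot\frac{2^k}{\epsilon^p}.$$
*For $p=2$, the first term of the minimum is $dAH\eta/144$, and the bound holds for all sufficiently small $\epsilon$.*

Suppose $H\ge\log^3(dAH)$ and
$$\eta\ge\frac{\log^6(dAH)}H\Big(\lambda+(dA)^{-1/(p-1)}\Big).$$
Then $k=\Omega(\log^2(dAH))$ and $1/\eta\le dAH$, so no bound of the form $\mathrm{poly}(d,A,H,\log|\mathcal F|)/\epsilon^p$ can hold. For $p=2$ this gives the threshold $\eta^\star$. For the rate $\epsilon^{-8}$ of Wagenmaker et al., it shows that (1.1) cannot be relaxed beyond $\widetilde O(\lambda+(dA)^{-1/7})/H$.

The instances are tabular, so an adaptive learner solves them in $\mathrm{poly}(d,A,H)/\epsilon^2$ episodes, up to logarithms, without a simulator (Dann and Brunskill, 2015).

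### 4.2 Efficient Exploration Transfer Below the Threshold

**Definition 4.1.** A policy $\pi_{\rm exp}$ is a *$C$-cover* of an MDP if, for every policy $\pi$ and every function $g\ge0$,
$$\Big(\mathbb E^{\pi}\sum_{h=1}^Hg(z_h)\Big)^2\le C\cdot\mathbb E^{\pi_{\rm exp}}\sum_{h=1}^Hg(z_h)^2.$$

This definition has no additive error. It constrains events far rarer than $H\eta$, on which the simulation lemma gives no multiplicative control.

**Theorem 2.** *Under Assumptions 1–5, in each case below there is a policy $\pi_{\rm exp}$, depending only on the simulator and $\eta$, that is a $C$-cover of every possible real MDP:*

- *(a) if $\eta\le1/(32dAH)$, with $C=4dAH$;*
- *(b) if $\eta\le\lambda/(2H)$, with $C=4AH^2/\lambda$;*
- *(c) for any $\eta$, with $C=(8dAH)^{1+64dAH\eta}$.*

*In each case, fitted $Q$-iteration on*
$$T\ge\frac{176\,CH^3}{\epsilon^2}\log\frac{H|\mathcal F|}{\delta}$$
*episodes of $\pi_{\rm exp}$ returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

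If $\eta\le\eta^\star/64$, then either (a) applies, or $\lambda>1/(dA)$ and (b) applies with $C\le4dA^2H^2$. Together with Corollary 1, this locates the threshold up to logarithmic factors. For $\lambda=0$ and $\eta\le1/(dA)$, part (c) also matches the exponent in Corollary 1 up to logarithmic factors.

Part (b) is a short argument in the spirit of Wagenmaker et al. The main work is part (a), which shows that a gap of $1/(32dAH)$ costs only a constant factor in worst-case coverage. Indeed, even a perfectly known MDP with $d\le A$ parallel tracks needs $C\ge dA(H-1)$: take $g$ to indicate the least played actions on the least visited track. Algorithm 1 achieves (a).

> **Algorithm 1: Exploration Transfer with Random Replanning**
>
> 1. For each state $s$, compute from the simulator the mixture of policies $\nu_s$ given by Lemma B.2.
> 2. In each of $T$ real episodes, draw $\pi\sim\nu_{s_1}$ and follow it. After each transition $z\to s'$, replace $\pi$ by a fresh draw from $\nu_{s'}$ with probability
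> $$\frac{\eta\,b(s')}{P^{\mathsf{sim}}(s'\mid z)+2\eta\,b(s')}.$$
> 3. For $h=H,\dots,1$, let $\widehat f_h\in\mathcal F_h$ minimize $\sum\big(f(z_h)-r(z_h)-\max_a\widehat f_{h+1}(s_{h+1},a)\big)^2$ over the data.
> 4. Return the greedy policy of $\widehat f$.

The real MDP can both add and remove transitions. Replanning handles additions: it fires with constant probability after a transition that the simulator finds surprising, and rarely otherwise. The mixtures $\nu_s$ handle removals. To analyze them, we find the removal that most harms the explorer, single out each transition it affects, and recurse. Each level of the recursion multiplies the total cost by $O(dAH\eta)$, the same quantity that drives the lower bound.

**Necessity of Resets.** Algorithm 1 plans from states that the simulator may never reach on its own. Wagenmaker et al. assume only black-box access: the features $\phi^{\mathsf s}$, rollouts from $s_1$, and policies optimal from $s_1$ for chosen rewards. They ask whether resets can improve on this. Once reachability is dropped, resets give an exponential improvement.

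**Proposition 1.** *Consider Protocol 3.1 with an unknown simulator, under Assumptions 1, 2 and 4, with at most $d$ states per layer.*

1. *Suppose $\eta\le1/(64dAH)$ and the simulator can be sampled at any state-action pair. Then $\mathrm{poly}(d,A,H,\log\frac1\delta)$ simulator samples suffice for the guarantee of Theorem 2(a), with probability at least $1-2\delta$.*
2. *With black-box access, for any $\eta\le1/2$ and $H\ge4$, there are instances with $d=4$ and $A=2$ on which finding an $\eta/4$-optimal policy with probability $3/4$ needs $T\ge2^{H-4}/\eta$.*

**Remark 4.1 (Computational Efficiency).** Algorithm 1 processes its real data with $H$ least-squares regressions. The mixtures $\nu_s$, however, come from a minimax argument, and we do not claim that they can be computed efficiently.

## 5 Discussion

Condition (1.1) multiplies the reachability of the simulator by an inverse polynomial in $d$ and $A$. At the rate $\epsilon^{-2}$, and under a pointwise gap, the correct condition adds them: either $H\eta\lesssim\lambda$ or $H\eta\lesssim1/(dA)$ suffices, and up to logarithms one of the two is needed. Several questions remain.

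- Does Theorem 2(a) hold without Assumption 5? For the full class of Wagenmaker et al. we have proved only the lower bound.
- What is the threshold for a rate $\epsilon^{-p}$ with $p>2$? Without reachability, our bounds place $H\eta$ between $(dA)^{-1}$ and $(dA)^{-1/(p-1)}$, up to logarithms.
- Can the mixtures $\nu_s$ be computed with polynomially many calls to a planning oracle?

## A Technical Results

The following argument is standard (Chen and Jiang, 2019; Xie and Jiang, 2020).

**Lemma A.1.** *Suppose $\pi_{\rm exp}$ is a $C$-cover of the real MDP and $\mathcal F$ is complete for that MDP. Let $\iota=\log(H|\mathcal F|/\delta)$. With probability at least $1-\delta$, steps 3–4 of Algorithm 1, run on $T$ episodes of $\pi_{\rm exp}$, return a policy with suboptimality at most $\sqrt{176\,CH^3\iota/T}$.*

*Proof.* Fix $h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$. Put $Y=r(z_h)+\max_af'(s_{h+1},a)$ and
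$$X=(f(z_h)-Y)^2-(\mathcal Tf'(z_h)-Y)^2.$$
With $B=2H$, we have $|X|\le B^2$, $\mathbb EX=\mathbb E(f-\mathcal Tf')^2$ and $\mathbb EX^2\le4B^2\mathbb EX$. By Bernstein's inequality and a union bound, with probability $1-\delta$ the empirical mean $\bar X$ satisfies, for all $h,f,f'$,
$$\mathbb EX-\bar X\le\sqrt{\frac{8B^2\iota\,\mathbb EX}T}+\frac{4B^2\iota}{3T}\le\frac{\mathbb EX}2+\frac{16B^2\iota}{3T}.$$
For $(f,f')=(\widehat f_h,\widehat f_{h+1})$, completeness gives $\bar X\le0$. Hence $e_h:=\mathcal T\widehat f_{h+1}-\widehat f_h$ satisfies $\mathbb E^{\pi_{\rm exp}}e_h^2\le44H^2\iota/T$.

By telescoping, the value of any policy $\pi$ is at most $\max_a\widehat f_1(s_1,a)+\mathbb E^\pi\sum_he_h(z_h)$, with equality for the greedy policy. The suboptimality is therefore at most $2\max_\pi\mathbb E^\pi\sum_h|e_h(z_h)|$. By Definition 4.1, this is at most $2\sqrt{44\,CH^3\iota/T}$. ∎

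## B Proof of Upper Bounds

In Sections B.1 and B.2 we assume $\eta\le1/(32dAH)$ and write $P=P^{\mathsf{sim}}$. We discard states with $b=0$ in layers $h\ge2$, since neither MDP can enter them.

Kernels are matrices indexed by edges $(z,s')$. **Products and quotients of such matrices are entrywise.** We write $K_t$ for the rows of $K$ in layer $t$, and $K[f](z)=\sum_{s'}K(z,s')f(s')$. The probability that Algorithm 1 keeps its current policy after an edge is
$$\sigma(z,s'):=\frac{P(z,s')+\eta b(s')}{P(z,s')+2\eta b(s')}\in[\tfrac12,1],\qquad\text{and}\qquad\frac P\sigma=P+\frac{P\,\eta b}{P+\eta b}\le P+\eta b.\tag{B.1}$$

### B.1 Coverage When Transitions Are Removed

A *thinning* is a matrix $m$ with entries in $[0,1]$ such that, for all $z$ and $s'$,
$$\sum_{s''}\big(P(1-m)\big)(z,s'')\le\eta,\qquad\big(P(1-m)\big)(z,s')\le2\eta b(s').\tag{B.2}$$
Thinnings form a compact set, and resetting any layers of a thinning to $1$ gives another thinning.

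Fix a start state $s_\circ$ in layer $h_0$. In this subsection we ignore the other states of that layer and set $b(s_\circ)=1$. For a nonnegative matrix $K$, a deterministic Markov policy $\pi$, and a state-action pair $y$ in layer $h\in[h_0,H]$, let
$$W(K,\pi;y):=\sum\ \prod_{t=h_0}^{h-1}K(z_t,s_{t+1}).$$
The sum is over paths $z_{h_0},\dots,z_h=y$ that start at $s_\circ$ and take the actions prescribed by $\pi$. We extend $W$ linearly to mixtures of policies.

**Lemma B.1.** *Take finitely many thinnings $m^i$, deterministic Markov policies $\pi^i$, and weights $\alpha_i>0$ summing to one. Let $\nu$ be the mixture that plays $\pi^i$ with probability $\alpha_i$. Then for every $y=(s_h,a_h)$,*
$$\sum_i\alpha_i\frac{W(Pm^i,\pi^i;y)^2}{W(Pm^i\sigma,\nu;y)}\le3\,b(s_h).$$

Here and below, a zero denominator forces a zero numerator, and we take $0/0=0$.

*Proof.* We fix $y$, drop it from the notation, and prove a stronger statement by induction.

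**Boxes.** A *box* consists of a matrix $0\le R\le P$, a set $J\subseteq\{h_0,\dots,h-1\}$ of *pinned* steps, and an edge $e_t=(z_t,s_{t+1})$ for each $t\in J$, such that $R_t$ vanishes off $e_t$. The pinned edges, $s_\circ$ and $y$ must agree whenever two of them specify a state in the same layer. We denote the box by $R$ and define
$$\mathrm{vol}(R):=\prod_{t\in J}2R(e_t)\prod_{\substack{t\in J\cup\{h\}\\t-1\notin J}}b(s_t),\qquad\chi(R):=\sum_i\alpha_i\frac{W(Rm^i,\pi^i)^2}{W(Rm^i\sigma,\nu)}.$$
We show that $\chi(R)\le3\,\mathrm{vol}(R)$ for every box, by downward induction on $|J|$. The lemma is the case $R=P$, $J=\emptyset$.

First, every policy $\pi$ satisfies
$$W(R/\sigma,\pi)\le(1+\eta d)^H\,\mathrm{vol}(R)\le e^{1/32}\,\mathrm{vol}(R).\tag{B.3}$$
To see this, use (3.1) and (B.1) to bound the total weight available to a path at each step $t$:

- If $t\in J$, it is at most $2R(e_t)$.
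- If $t\notin J$ and $t+1\in J\cup\{h\}$, the next state is forced, and the weight is at most $(1+\eta)b(s_{t+1})$.
- Otherwise it is a row sum of $R/\sigma$, which is at most $1+\eta d$.

Multiplying these bounds gives (B.3).

**Splitting a box.** Let $m^\star$ minimize $W(Rm\sigma,\nu)$ over thinnings $m$ that equal $1$ at the pinned steps. For each unpinned step $t$, and each edge $e$ at step $t$ that agrees with the specified states, define a *child* box. It has pinned set $J\cup\{t\}$, and its matrix is

- $R_{t'}$ at steps $t'<t$;
- $R_t(1-m^\star_t)$ restricted to $e$ at step $t$;
- $R_{t'}m^\star_{t'}$ at steps $t'>t$.

Along any path,
$$1=\prod_tm^\star_t+\sum_t(1-m^\star_t)\prod_{t'>t}m^\star_{t'}.$$
So the weight of a path under $R$ is its weight under $Rm^\star$ plus its weights under all the children. We use this to split each numerator of $\chi(R)$, and apply $(x+x')^2\le2x^2+2x'^2$. Each denominator is at least the sum of the children's denominators, and $(\sum x_j)^2/\sum w_j\le\sum x_j^2/w_j$. Therefore
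$$\chi(R)\le2\sum_i\alpha_i\frac{W(Rm^\star m^i,\pi^i)^2}{W(Rm^i\sigma,\nu)}+2\sum_{\text{children }R'}\chi(R').\tag{B.4}$$

**The first term.** Let $c_i=\prod_{t\in J}m^i(e_t)\le1$. Every path of positive weight uses all the pinned edges, so $c_i$ factors out. What remains of $m^i$ is a competitor in the definition of $m^\star$. Hence
$$W(Rm^i\sigma,\nu)\ge c_iW(Rm^\star\sigma,\nu),\qquad W(Rm^\star m^i,\pi^i)\le c_iW(Rm^\star,\pi^i).$$
By Cauchy–Schwarz over paths and (B.3),
$$W(Rm^\star,\pi^i)^2\le W(Rm^\star/\sigma,\pi^i)\,W(Rm^\star\sigma,\pi^i)\le e^{1/32}\,\mathrm{vol}(R)\,W(Rm^\star\sigma,\pi^i).$$
Since $\sum_i\alpha_iW(Rm^\star\sigma,\pi^i)=W(Rm^\star\sigma,\nu)$, the first sum in (B.4) is at most $e^{1/32}\,\mathrm{vol}(R)$.

**The children.** Consider the child $R'$ that pins $e=((s,a),s')$ at step $t$. The ratio $\mathrm{vol}(R')/\mathrm{vol}(R)$ is $2\big(R(1-m^\star)\big)(e)$, multiplied by $b(s)$ if $t-1\notin J$, and divided by $b(s')$ if $t+1\in J\cup\{h\}$.

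We first sum over $s'$, leaving the factor $b(s)$ aside. If $t+1\in J\cup\{h\}$, then $s'$ is forced and the second bound in (B.2) gives at most $4\eta$. Otherwise the first bound gives at most $2\eta$.

We next sum over $(s,a)$. If $t=h_0$ or $t-1\in J$, then $s$ is forced and we gain a factor $A$. Otherwise we gain $A\sum_sb(s)\le dA$. Summing finally over $t$,
$$\sum_{R'}\mathrm{vol}(R')\le4\eta dAH\cdot\mathrm{vol}(R)\le\tfrac18\mathrm{vol}(R).$$

**Concluding the proof.** Children have one more pinned step, and a fully pinned box has no children. So (B.4) and the induction hypothesis give
$$\chi(R)\le\big(2e^{1/32}+\tfrac34\big)\,\mathrm{vol}(R)\le3\,\mathrm{vol}(R).\qquad∎$$

**Lemma B.2.** *There is a mixture $\nu_{s_\circ}$ of deterministic Markov policies such that, for every thinning $m$, deterministic Markov policy $\pi$, and function $f\ge0$,*
$$\Big(\sum_yW(Pm,\pi;y)f(y)\Big)^2\le3dAH\sum_yW(Pm\sigma,\nu_{s_\circ};y)f(y)^2.$$
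*The sums run over the pairs in layers $h_0,\dots,H$.*

*Proof.* For a triple $i=(m^i,\pi^i,f^i)$, define
$$\Phi(\nu,i)=\sum_y\Big(2W(Pm^i,\pi^i;y)f^i(y)-W(Pm^i\sigma,\nu;y)f^i(y)^2\Big),$$
which is affine in $\nu$. Given a distribution $\alpha$ on finitely many triples, let $\nu$ be the corresponding mixture of the $\pi^i$. The inequality $2xf-wf^2\le x^2/w$, Lemma B.1 and (3.1) give $\sum_i\alpha_i\Phi(\nu,i)\le3dAH$.

By von Neumann's minimax theorem, every finite set of triples therefore admits a $\nu$ with $\Phi(\nu,i)\le3dAH$ for all its members. These constraints define closed subsets of a compact simplex, so one $\nu$ satisfies them for all triples. Replacing $f$ by $cf$ and optimizing over $c\ge0$ gives the claim. ∎

### B.2 Coverage When Transitions Are Also Added

Fix a real MDP and $g\ge0$. Let $V(s)$ be the largest expected sum of $g$ achievable in real from $s$. Let $U(s)$ be the expected sum of $g^2$ in real when step 2 of Algorithm 1 is started at $s$ with a draw from $\nu_s$. Both vanish on $\mathcal S_{H+1}$.

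**Lemma B.3.** *$V(s)^2\le4dAH\cdot U(s)$ for every state $s$.*

*Proof.* Let $C=4dAH$. We use backward induction on the layer of $s$, taking $s_\circ=s$ in the definition of $W$.

Write $\min(P^{\mathsf{real}},P)=Pm$ and $D=P^{\mathsf{real}}-Pm$. By Assumptions 1 and 5, $m$ is a thinning, the rows of $D$ sum to at most $\eta$, and $D\le2\eta b$. Wherever $D>0$,
$$\frac D{P^{\mathsf{real}}}=\frac D{P+D}\le\frac{2\eta b}{P+2\eta b}=2(1-\sigma).$$
Thus $P^{\mathsf{real}}(1-\sigma)\ge D/2$ everywhere.

Let $\pi$ be a deterministic Markov policy attaining $V$ at all states. Unrolling its Bellman equation along $Pm$ gives
$$V(s)=\sum_yW(Pm,\pi;y)f(y),\qquad f:=g+D[V].$$
Decomposing the explorer's episode at its first replanning gives
$$\begin{aligned}U(s)&=\sum_yW(P^{\mathsf{real}}\sigma,\nu_s;y)\Big(g^2+\big(P^{\mathsf{real}}(1-\sigma)\big)[U]\Big)(y)\\&\ge\sum_yW(Pm\sigma,\nu_s;y)\big(g^2+\tfrac12D[U]\big)(y).\end{aligned}$$
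By Cauchy–Schwarz and the induction hypothesis, $(D[V])^2\le\eta D[V^2]\le\eta C\,D[U]$. A second application of Cauchy–Schwarz gives
$$f^2\le(1+2\eta C)\big(g^2+\tfrac12D[U]\big).$$
Since $2\eta C\le1/4$, Lemma B.2 yields $V(s)^2\le3dAH\cdot\frac54U(s)\le C\,U(s)$. ∎

### B.3 Proof of Theorem 2

By Lemma A.1, it suffices to construct the covers.

**Part (a).** This is Lemma B.3 at $s_1$.

**Part (b).** Let $\pi^h$ be the policy that Assumption 3 provides for step $h$. The explorer draws $h$ uniformly from $\{0,\dots,H-1\}$, follows $\pi^h$ through step $h$, and then acts uniformly. For $h=0$ it acts uniformly throughout.

Fix $h\ge1$ and $s'\in\mathcal S_{h+1}$ with $b(s')>0$. The function $f(z)=P^{\mathsf{sim}}(s'\mid z)$ takes values in $[0,b(s')]$, so
$$\mathbb E^{\mathsf{sim},\pi^h}f(z_h)\ge\frac{\mathbb E^{\mathsf{sim},\pi^h}f(z_h)^2}{b(s')}\ge\lambda b(s').$$
By a step-by-step coupling, the laws of $z_h$ in sim and real are within $(h-1)\eta$ in total variation. With Assumption 5, it follows that $\pi^h$ reaches $s'$ in real with probability at least $(\lambda-(h+1)\eta)b(s')\ge\lambda b(s')/2$.

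The explorer thus visits each pair $(s',a)$ with probability at least $\lambda b(s')/(2AH)$. Any policy visits it with probability at most $(1+2\eta)b(s')\le2b(s')$. The ratio is at most $4AH/\lambda$, and the same bound holds at $s_1$. Cauchy–Schwarz over the $H$ steps gives $C=4AH^2/\lambda$.

**Part (c).** Cut the horizon into windows of length $n=\max\{1,\lfloor1/(32dA\eta)\rfloor\}$, the last possibly shorter. Since $n\ge1/(64dA\eta)$, there are at most $1+64dAH\eta$ windows. Each window has a $4dAH$-cover from each of its start states. This follows from Lemma B.3 applied to the window, or from uniform play when $n=1$. The explorer runs these covers in succession.

Define $V$ and $U$ as before for this explorer, and suppose $V^2\le C'U$ at the start of the next window. In the last layer of the current window, replace $g$ by $g+P^{\mathsf{real}}[V]$, whose square is at most $(1+C')(g^2+P^{\mathsf{real}}[U])$. This gives $V^2\le4dAH(1+C')U$ at the start of the current window. By induction, $j$ windows cost at most $(8dAH)^j$. ∎

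## C Lower Bound Proofs

### C.1 Proof of Theorem 1

**Construction.** The actions are $0,\dots,A-1$, and each layer $h\ge2$ has states $0,\dots,d-1$. State $0$ is the *pool*. The other states are the *nodes* of a binary tree with root $1$, in which $x$ has children $2x$ and $2x+1$ when these exist. The tree has $N=\lfloor d/2\rfloor\ge d/3$ leaves and depth at most $\ell-1$, and its root is not a leaf.

Let $u=8\lambda$. Let $\rho$ be the distribution with mass $u$ on each node and the remaining mass $\rho_0\ge1/2$ on the pool. Set
$$\kappa=\frac1{4+16k\ell\lambda/\eta},\qquad\beta=\frac{\kappa u}{\rho_0}\le16\kappa\lambda,\qquad n=\Big\lceil\frac{2\ell}\kappa\Big\rceil.$$
In a step that *drains* a set $B$ of nodes, each node of $B$ moves to the pool with probability $\kappa$, and the pool moves to each node of $B$ with probability $\beta$. Actions have no effect in such a step.

The simulator is as follows, with the state unchanged unless a move is specified. At step 1, action $0$ draws the next state from $\rho$, action $a\in[1,d-1]$ leads to node $a$, and any other action leads to the pool. Then come $k$ stages, each with four phases:

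1. *Descend* ($\ell-1$ steps). Actions $1$ and $2$ move from node $x$ to $2x$ and $2x+1$ respectively, when that child exists.
2. *Drain the root* ($n$ steps).
3. *Wait* ($L$ steps). Nothing moves.
4. *Drain all nodes except the root* ($n$ steps).

Nothing then moves until the *test* at step $H-1$, when the root stays put or moves to the pool with probability $1/2$ each. The only reward is $1$, for being at the root at step $H$. The schedule needs $3+k(\ell-1+2n+L)$ steps. This is at most $H$ by (4.1), because $2n\le2+16\ell+64k\ell^2\lambda/\eta$ and $\ell\ge4$.

A real MDP is indexed by a sign $\tau\in\{\pm1\}$ and a secret $\xi=(x_j,a_j)_{j\le k}$, consisting of a leaf and an action for each stage. Let $X$ be the union of the paths from the root to $x_1,\dots,x_k$, so that $|X|\le k\ell$. Let $\Delta=2\epsilon(2/v)^k\le\eta$. The real MDP makes three changes:

- In the waiting phase of stage $j$, the pair $(x_j,a_j)$ jumps to the root with probability $\eta$ per step.
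- In draining steps, the probability of moving from the pool into $X$ is reassigned to staying in the pool.
- In the test, the root stays put with probability $\frac12+\tau\Delta$ under action $0$, and $\frac12-\tau\Delta$ under all other actions.

**Verifying the assumptions.** The three changes occur at different steps and have sizes at most $\eta$, $k\ell\beta\le\eta$ and $\Delta\le\eta$. So Assumption 1 holds, and the canonical factorization gives Assumptions 2 and 5.

For Assumption 4, let $\mathcal F_h$ consist of the images of $\mathcal F_{h+1}$ under the Bellman operators of all $1+2(NA)^k$ MDPs. These functions take values in $[0,1]$, and $\log|\mathcal F|\le H^2\log(1+2(NA)^k)=O(H^3)$.

For Assumption 3, suppose $\lambda>0$. For each $h$ we need a policy with $Q_h(\theta):=\mathbb E\langle\phi^{\mathsf s}(z_h),\theta\rangle^2\ge\lambda\|\theta\|_2^2$ for all $\theta\in\mathbb R^d$. For $h\ge2$, we always play action $0$. Each step $2\le h\le H-2$ is then a Markov matrix $G$ that preserves $\rho$, because $\rho_0\beta=u\kappa$. Its diagonal entries are at least $1-\kappa\ge3/4$.

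- For $2\le h\le H-2$, write $G=\frac34I+\frac14G'$. The matrix $G'$ is stochastic and preserves $\rho$, so it has norm at most one on $L^2(\rho)$. Hence $Q_h(\theta)=\|G\theta\|^2_{L^2(\rho)}\ge\frac14\|\theta\|^2_{L^2(\rho)}\ge\frac u4\|\theta\|_2^2$.
- For $h=H-1$, we have $Q_h(\theta)=\rho_0\theta_0^2+\frac u4(\theta_0+\theta_1)^2+u\sum_{x\ge2}\theta_x^2$. Since $(\theta_0+\theta_1)^2\ge\theta_1^2/2-\theta_0^2$, this is at least $\frac u8\|\theta\|_2^2$.
- For $h=H$, nothing moves and every state has mass at least $u/2$.
- For $h=1$, we use $A\ge d$ and play action $a$ with probability $\rho(a)$. Then $Q_1(\theta)=\rho_0\langle\rho,\theta\rangle^2+u\sum_{x\ge1}\theta_x^2$. From $\rho_0\theta_0=\langle\rho,\theta\rangle-u\sum_{x\ge1}\theta_x$ and $ud\le1/2$, we get $\theta_0^2\le8\langle\rho,\theta\rangle^2+\sum_{x\ge1}\theta_x^2$. Hence $Q_1(\theta)\ge\lambda\|\theta\|_2^2$.

**An informed agent.** Let $w_\xi(\pi)$ be the real probability that $\pi$ is at the root at step $H-1$. It does not depend on $\tau$. Consider the policy that starts at the root and, in stage $j$, descends to $x_j$ and plays $a_j$ while waiting. If it jumps in every stage, it never occupies a node while that node is drained. Therefore
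$$w^\star_\xi:=\max_\pi w_\xi(\pi)\ge\big(1-(1-\eta)^L\big)^k\ge(v/2)^k.\tag{C.1}$$

**An uninformed agent.** Let $\xi$ be uniform. We claim that every policy $\pi$ satisfies
$$\mathbb E_\xi\,w_\xi(\pi)\le q^k,\qquad q:=\frac{2v}{NA}.\tag{C.2}$$

In real, the states outside $X$ form a closed set. The pool does not feed $X$, a child of a node outside $X$ is outside $X$, and all secret leaves lie in $X$. So a path that is at the root at step $H-1$ has never visited the pool.

Let $\bar P$ be the simulator's kernel with all transitions into the pool deleted, and with an extra weight $\eta/(NA)$ from each leaf to the root in every waiting step. A path that avoids the pool jumps at most once per stage. A jump in stage $j$ has probability $\eta$ if its pair equals $(x_j,a_j)$, and probability zero otherwise. Every other transition of the path before the test is no more likely in real than in sim. The secrets of different stages are independent, so the expected product of real transition probabilities along the path is at most its weight under $\bar P$. The policy's action probabilities along a fixed path do not depend on $\xi$.

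It remains to bound the $\bar P$-weight that any policy can carry through one stage, given any history. A path that is at the root after the descent must survive phase 2. A path at another node must either jump in phase 3 or survive phase 4. In both cases the weight is at most
$$\frac{L\eta}{NA}+(1-\kappa)^n\le\frac v{NA}+\frac1{(dA)^2}\le q.$$
Backward induction over the stages proves (C.2).

**Concluding the proof.** Fix a learner and a fallback policy $\pi_0$. Let $\bar w_\xi$ be the average of $w_\xi$ over the learner's $T$ policies and its internal randomness. By (C.2), some $\xi$ has $\bar w_\xi+w_\xi(\pi_0)\le2q^k$. Fix this $\xi$ and consider the two signs. The optimal value under either is $(\frac12+\Delta)w^\star_\xi$.

Since $NA\ge16$, the value of $\pi_0$ is at most $\frac34\cdot2q^k\le\frac38(v/2)^k$. By (C.1), its suboptimality is at least $\frac18(v/2)^k>\epsilon$. The fallback therefore does not help.

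For any policy $\pi$, its values under the two signs add up to $w_\xi(\pi)\le w_\xi^\star$. Its two suboptimalities therefore add up to at least $2\Delta w_\xi^\star\ge4\epsilon$, and no policy is $\epsilon$-optimal under both. So the two laws of the learner's observations must be at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

The two MDPs differ only in the test at the root, and each visit contributes $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$ to the divergence. The chain rule gives $T\cdot2q^k\cdot16\Delta^2\ge1/2$. Substituting $q$ and $\Delta$,
$$T\ge\frac1{256\,\epsilon^2}\Big(\frac{NAv}8\Big)^k\ge\frac1{256\,\epsilon^2}\Big(\frac{dAv}{24}\Big)^k.\qquad∎$$

### C.2 Proof of Corollary 1

Take $L=\lceil v_p/\eta\rceil$, so that $48/(dA)\le v_p\le v\le1$. By the choice of $k$, each of $kv_p/\eta$, $19k\ell$ and $64k^2\ell^2\lambda/\eta$ is at most $H/3$, so (4.1) holds. At $\epsilon=\frac\eta2(v/2)^k$, Theorem 1 gives
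$$T\epsilon^p\ge\frac{(\eta/2)^{p-2}}{256}\Big(\frac{dA}{12}\Big(\frac v2\Big)^{p-1}\Big)^k\ge\frac{(\eta/2)^{p-2}}{256}\,2^k.$$
For $p=2$, Theorem 1 gives the same bound at every smaller $\epsilon$. ∎

### C.3 Proof of Proposition 1

**With resets.** Sample each state-action pair $O((dAH)^2(d+\log(dAH/\delta)))$ times. By Hoeffding's inequality and a union bound over pairs and subsets of a layer, with probability $1-\delta$ every empirical transition law is within $1/(64dAH)$ of the simulator's. The empirical simulator is then within $1/(32dAH)$ of real. Apply Lemma B.3 to it, using the canonical factorization, and then apply Lemma A.1. Neither lemma needs completeness for the simulator.

**With black-box access.** Each layer $h\ge2$ has two states, *on* and *off*, and *off* is absorbing. A secret $\xi=(\xi_2,\dots,\xi_{H-1})\in\{0,1\}^{H-2}$ governs both MDPs. At step $h$, action $\xi_h$ keeps the state *on*, and the other action turns it *off*. The only reward is $1$, for being *on* at step $H$. From $s_1$, the simulator always moves to *off*, while the real MDP moves to *on* with probability $\eta$.

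We use one-hot features of the state and action, and build $\mathcal F$ as in Section C.1. The features and the simulator's rollouts do not depend on $\xi$. Neither do the policies returned by the oracle, if it plays action $0$ at the unreachable state *on*. So the learner's exploration policies are chosen independently of $\xi$.

For any policy, the real probabilities of being *on* at step $H-1$ sum to $\eta$ over the $2^{H-3}$ choices of $(\xi_2,\dots,\xi_{H-2})$. For some choice, the probability that any of the $T$ episodes gets there is thus at most $T\eta\,2^{-(H-3)}$. Outside this event, the two values of $\xi_{H-1}$ produce the same data.

The optimal value is $\eta$ for both values of $\xi_{H-1}$, whereas the two values of any single policy sum to at most $\eta$. No policy is therefore $\eta/4$-optimal for both. Success with probability $3/4$ forces $T\eta\,2^{-(H-3)}\ge1/2$, which is the claim. ∎
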